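\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eb}{\overline{\epsilon}}
\newcommand{\nb}{\overline{\nu}}
\newcommand{\fs}{f^{\ast}}
\newcommand{\Es}{E_{\ast}}
\newcommand{\rL}{\sqrt{\Lambda}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Optimal Noise Exponents for Dynamic Filtering of Sparse Signals from Few Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy guarantee of Charles, Balavoine and Rozell for dynamic filtering of sparse signals assumes a restricted isometry at every time step. We ask how accurate any filter can be with too few measurements for that assumption. An $S$-sparse state in $\mathbb{R}^N$ follows known dynamics with Lipschitz constant $\fs>1$, up to innovations of norm at most $\nb$. Each step provides $M$ fresh Gaussian measurements, drawn independently of the trajectory, with noise of norm at most $\eb$. Let $\Lambda=(S/M)\log(N/S)\log\fs$. For fixed $\fs$, $M\ge\log(N/S)$, $S/\log(N/S)\ll M\ll S\log(N/S)$ and $\nb\le e^{O(\rL)}\eb$, we determine the minimax steady-state error up to a factor $e^{o(\rL)}$. It is $\eb e^{\sqrt{2\Lambda}}$ without innovations and $\eb e^{2\rL}$ when $\nb=\eb$. In this regime no bound of the form $C_2\eb+C_3\nb$ can make both constants optimal, and we find the exact tradeoff between their exponents. The lower bounds hold for all filters and use linear dynamics. The filter that attains them is not computationally efficient.
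\end{abstract}

\section{Introduction}

Streaming applications often collect only a few measurements of a high-dimensional signal before the signal changes. Dynamic filtering compensates by using a model of that change to carry information forward in time. For sparse signals, the hope is to work with far fewer measurements per frame than static compressed sensing needs. The price of doing so is sensitivity to noise, and this paper computes that price.

We use the model of Charles, Balavoine and Rozell~\cite{CBR}. An $S$-sparse state $x_n\in\mathbb{R}^N$ evolves as
\begin{equation}
x_n=f_n(x_{n-1})+\nu_n,\qquad \|\nu_n\|\le\nb, \label{eq:dyn}
\end{equation}
where the maps $f_n$ are known and $\fs$-Lipschitz in the Euclidean norm. The filter sees the matrices $G_n\in\mathbb{R}^{M\times N}$ and the measurements
\begin{equation}
y_n=G_nx_n+\epsilon_n,\qquad \|\epsilon_n\|\le\eb. \label{eq:meas}
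\end{equation}
Theorem~III.1 of~\cite{CBR} bounds the error of an $\ell_1$-based filter, BPDN-DF, by a decaying transient, a regularization bias, and a term $C_2\eb+C_3\nb$. A tuning parameter trades $C_2$ against $C_3$. The theorem assumes that every $G_n$ has the restricted isometry property (RIP). For an isometry constant bounded away from one, this forces the undersampling ratio
\[
R=\frac{S\log(N/S)}{M}
\]
to be bounded. What are the best constants $C_2$ and $C_3$ when $R$ is large? And does the tradeoff between them belong to BPDN-DF or to the problem?

We answer both questions for independent Gaussian matrices and $\fs>1$, in the parameter range~\eqref{eq:regime} below. The answer depends on $\Lambda=R\log\fs$. We first show that, for any trajectory fixed before the matrices are drawn, a set-membership filter attains an explicit error level $\Es$ up to lower-order factors. The noise gains in $\Es$ are exponential in $\rL$, whereas decoding a single frame needs a signal-to-noise ratio exponential in $R$. We then prove matching lower bounds for all filters, provided $\nb\le e^{O(\rL)}\eb$. Without innovations, the lower bound extends to adaptive measurements of bounded gain. With innovations, the hard example is a nilpotent linear system that starts at rest.

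Consequently, to leading order in the exponent, the smallest possible $C_2$ is $e^{\sqrt{2\Lambda}}$ and the smallest possible $C_3$ is $e^{2\rL}$. No filter attains both, and the optimal pairs of exponents form an arc of a hyperbola.

\section{Background and Related Work}

\subsection{Noise Sensitivity in Sparse Estimation}

Recovering a static sparse vector with a constant noise gain takes on the order of $S\log(N/S)$ measurements, as does the RIP~\cite{FR}. Noise sensitivity has been studied precisely for $\ell_1$ decoding~\cite{DMM} and for optimal decoding~\cite{WV}. Below this number of measurements, counting arguments such as those in~\cite{Wai} show that identifying the support needs a signal-to-noise ratio exponential in $R$. These results concern one frame.

\subsection{Information Limits in Dynamic Estimation}

Data-rate theorems~\cite{TM,Nair} give the channel rate needed to keep the estimation error of an unstable system bounded, and Li et al.~\cite{Li} give related conditions for general sensing mechanisms. Such conditions decide whether the error can be bounded and are governed by the unstable eigenvalues. Our question is the size of the bound, and our main example has no nonzero eigenvalue. The filter in our upper bound is the classical set-membership estimator~\cite{Sch}.

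\subsection{Sparse States in Dynamical Systems}

Recursive sparse recovery is reviewed in~\cite{VZ}, and sparsity in control in~\cite{Survey}. Apart from~\cite{CBR}, the closest work concerns observability of a sparse initial state under linear dynamics~\cite{DY,SWV,JM}. In particular, Sanandaji, Wakin and Vincent~\cite{SWV} prove the RIP for stacked random measurements, including for scaled unitary dynamics. Pooling measurements over time is therefore a known idea. To our knowledge, earlier work does not determine the optimal noise gains for large $R$, with or without innovations.

Our proofs borrow several tools. The upper bound covers a Lipschitz image of a low-dimensional set, as in~\cite{Bora}. The main lower bound hides one signal behind others, as in cooperative jamming~\cite{TY}. The masking signals are sparse superposition codewords with geometrically decaying power~\cite{JB}, and they resemble noise because of channel resolvability~\cite{HV,Hay}. The new step is to schedule these codewords under the innovation and sparsity constraints so that their cost matches the upper bound.

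\section{Set-Membership Dynamic Filtering}

We take the sparsity basis to be the identity, which covers every orthonormal basis after a rotation. Fix $\eb>0$, $\nb\ge0$ and $b>0$. A trajectory $x_0,\dots,x_n$ is \emph{admissible} if it satisfies~\eqref{eq:dyn} and every state is $S$-sparse with norm at most $b$. A noise sequence is admissible if every term has norm at most $\eb$. A \emph{filter} is any measurable, possibly randomized, function $\widehat x_n$ of $(G_j,y_j)_{j\le n}$. It may depend on the dynamics and on all parameters. \emph{Gaussian measurements} means that the entries of all the $G_j$ are independent $\mathcal N(0,1/M)$ variables.

With natural logarithms, set
\[
h=\log\frac NS,\qquad \lambda=\log\fs,\qquad R=\frac{Sh}{M},\qquad \Lambda=R\lambda,\qquad \omega=\log R+\frac{\Lambda}{h}.
\]
Fix $K\ge2$. Throughout we assume
\begin{equation}
1<\fs\le K,\qquad R\ge3,\qquad M\ge h,\qquad \omega\le c_0\rL. \label{eq:regime}
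\end{equation}
The small constant $c_0>0$, the constants $C$ and all implied constants depend only on $K$. Our bounds match up to a factor $e^{O(\omega)}$. For fixed $\fs$, we have $\omega=o(\rL)$ when $S/h\ll M\ll Sh$. If $M/S$ is also fixed, then $e^{O(\omega)}$ is a power of $\log(N/S)$.

The optimal error is described by a planar area. For $a,c\ge0$, let $A(a,c)$ be the area of the part of the square $[0,c/2]^2$ on which the coordinates sum to at most $a$:
\[
A(a,c)=\begin{cases}c^2/4,& c\le a,\\ c^2/4-(c-a)^2/2,& a\le c\le 2a,\\ a^2/2,& 2a\le c\le\infty.\end{cases}
\]
Define $\Es$ by
\begin{equation}
A(a_\ast,c_\ast)=\Lambda,\qquad a_\ast=\log(\Es/\eb),\qquad c_\ast=\log(\Es/\nb). \label{eq:Edef}
\end{equation}
In terms of $d=\log(\eb/\nb)\in(-\infty,\infty]$, this reads
\begin{equation}
\Es=\begin{cases}\nb\exp(2\rL),& d\le0,\\ \nb\exp\big(\sqrt{4\Lambda+2d^2}\big),& 0\le d\le\sqrt{2\Lambda},\\ \eb\exp(\sqrt{2\Lambda}),& d\ge\sqrt{2\Lambda}.\end{cases} \label{eq:E}
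\end{equation}

Call an admissible trajectory $z$ \emph{consistent} if $\|y_j-G_jz_j\|\le\eb$ for $1\le j\le n$. The endpoints $z_n$ of consistent trajectories form a nonempty compact set. The set-membership filter outputs one of them, say the lexicographically smallest.

\begin{thm}\label{thm:upper}
Assume~\eqref{eq:regime} and Gaussian measurements, and let $T=\lceil\sqrt{2\Lambda}/\lambda\rceil$. Fix any $\fs$-Lipschitz maps $f_j$, an admissible trajectory $x_0,\dots,x_n$, and $p\in(0,1)$. With probability at least $1-p$, for every admissible noise sequence the set-membership filter satisfies
\[
\|\widehat x_n-x_n\|\le\max\left\{2^{1-\lfloor n/T\rfloor}b,\ \frac{e^{C\omega}}{p}\Es\right\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. As in~\cite{CBR}, the bound has a transient part and a steady-state part. The latter does not depend on $b$, and the theorem allows $M<S$.

The area has a simple interpretation. Two trajectories that are now $\Es$ apart were at least about $\Es e^{-\lambda t}$ apart $t$ steps ago. In logarithmic units, that separation exceeds the measurement noise by $a_\ast-\lambda t$. Within a window of $u/\lambda$ steps, it exceeds the accumulated innovations by $c_\ast-u$. Each scalar measurement is worth the smaller of these two numbers of nats. A longer window has more measurements but also more accumulated innovation. The best choice is $u=c_\ast/2$, which collects $MA(a_\ast,c_\ast)/\lambda$ nats. By~\eqref{eq:Edef}, this equals the $Sh$ nats needed to specify a support.

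\section{Lower Bounds for Dynamic Filtering}

\subsection{Exact dynamics}

We first match the last case of~\eqref{eq:E}. Here the measurements need not be Gaussian. Each $G_j$ may be a function of $y_1,\dots,y_{j-1}$ and an independent random seed. Such a design has \emph{gain at most $B$} if $\Ex\|G_jx_j\|^2\le B^2\|x_j\|^2$ for every $j$ and every fixed admissible trajectory and noise sequence.

\begin{thm}\label{thm:exact}
Assume~\eqref{eq:regime}, $f_j(x)=\fs x$ and $b\ge\eb e^{\sqrt{2\Lambda}}$. Consider any design of gain at most $B$, where $B\ge1$, any filter, and any $n\ge1$. There are a nonrandom admissible trajectory with zero innovations and a nonrandom admissible noise sequence for which, with probability at least $3/4$,
\[
\|\widehat x_n-x_n\|\ge B^{-1}R^{-C}\,\eb\, e^{\sqrt{2\Lambda}}.
\]
\end{thm}

The proof is in Appendix~\ref{app:exact}. Gaussian measurements have $B=1$. The theorem also covers all adaptively chosen matrices with $\|G_jv\|\le B\|v\|$ for $S$-sparse $v$. Thus, for exact dynamics, no design of gain $R^{O(1)}$ improves on the Gaussian worst-case error by more than $e^{O(\omega)}$.

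\subsection{Dynamics with innovations}

The first two cases of~\eqref{eq:E} say that innovations increase the exponent. The next theorem shows that this increase is unavoidable.

\begin{thm}\label{thm:innov}
Assume~\eqref{eq:regime}, Gaussian measurements, $-K\rL\le d\le\sqrt{2\Lambda}$ and $b\ge\Es$. There is a nilpotent matrix $F$ with $\|F\|=\fs$ such that the following holds for $f_j(x)=Fx$. For every filter and every $n\ge C\rL/\lambda$, there are a nonrandom admissible trajectory with $x_0=0$ and a nonrandom admissible noise sequence for which, with probability at least $3/4$,
\[
\|\widehat x_n-x_n\|\ge e^{-C\omega}\Es.
\]
\end{thm}

The proof is in Appendix~\ref{app:innov}. The matrix $F$ is a bank of amplifying delay lines. A small fraction of the support holds a growing target, and the rest holds masks. There is one mask for each time step. It looks like Gaussian noise as strong as the target and then leaves the system. The large entries of a mask must be injected early to have time to grow, but the small entries can be injected late. The sparsity budget is therefore reused, and its peak usage is governed by the same area $A$ as the upper bound.

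Some lower limit on $d$ is necessary. If $M>S$ and $\eb\to0$, a single frame determines the state however large $\nb$ is.

\subsection{The tradeoff between the two gains}

For Gaussian measurements, $d\ge-K\rL$ and $b\ge\Es$, the three theorems show that the best steady-state median error, in the worst case over dynamics, trajectories and noise, is $\Es e^{\pm O(\omega)}$. The two noise sources do not act additively. At $d=(2-\sqrt2)\rL$, the expressions $\nb e^{2\rL}$ and $\eb e^{\sqrt{2\Lambda}}$ agree, and $\Es$ exceeds both by a factor of more than $e^{0.16\rL}$.

Call $(C_2,C_3)$ \emph{attainable} if, for all $\fs$-Lipschitz dynamics and all $\eb,\nb,b$, some filter has the following property. For all large $n$, and for each admissible trajectory and noise sequence, its error is at most $C_2\eb+C_3\nb$ with probability at least $1/2$.

\begin{cor}
Fix $\fs>1$ and $\alpha,\gamma>0$. Consider Gaussian measurements along a sequence of dimensions with $R\ge3$, $M\ge h$ and $\omega=o(\rL)$. The pair $(C_2,C_3)=(e^{\alpha\rL},e^{\gamma\rL})$ is eventually attainable if $A(\alpha,\gamma)>1$, and eventually unattainable if $A(\alpha,\gamma)<1$.
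\end{cor}

\begin{proof}
The function $A$ is continuous, nondecreasing in each argument, and homogeneous of degree two. If $A(\alpha,\gamma)>1$, choose $\theta<1$ with $A(\theta\alpha,\theta\gamma)>1$. Then $\Es\le\max\{C_2^\theta\eb,C_3^\theta\nb\}$, and Theorem~\ref{thm:upper} applies with $p=1/2$.

If $A(\alpha,\gamma)<1$, choose $\theta>0$ with $A(\alpha+\theta,\gamma+\theta)<1$. Take $\eb=1/C_2$, $\nb=1/C_3$, $b=\Es$ and $K\ge|\alpha-\gamma|$. Then $\Es\ge e^{\theta\rL}$ while $C_2\eb+C_3\nb=2$. Theorem~\ref{thm:exact} or Theorem~\ref{thm:innov} rules out this pair.
\end{proof}

The optimal pairs of exponents are therefore
\[
\gamma=2\alpha-\sqrt{2\alpha^2-4},\qquad \sqrt2\le\alpha\le2.
\]
This arc runs from $(\sqrt2,2\sqrt2)$ to $(2,2)$.

\section{Conclusions}

For Gaussian measurements in the range~\eqref{eq:regime}, an error bound of the form given in~\cite{CBR} remains possible without a per-frame RIP. Its constants must grow exponentially in $\rL$, and a tradeoff between them is forced on every filter, including BPDN-DF and the re-weighted filter of~\cite{CBR}.

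Two questions remain open. Our upper bound searches over all consistent trajectories, and we do not know whether an efficient filter can reach the same exponents. We also do not know whether a structured measurement design can improve on the Gaussian exponents when innovations are present.

\section{Appendix}

\subsection{Preliminary facts}

We repeatedly use $M/\lambda=Sh/\Lambda$ and $\lambda=O(1)$. We also use the following consequences of~\eqref{eq:regime}:
\[
\omega\ge1,\qquad 1/c_0\le\rL\le c_0h,\qquad R\le e^{c_0\rL}.
\]
In particular, $\Lambda$, $h$ and $R$ are as large as needed when $c_0$ is small. Write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:area}
For finite $a,c,u\ge0$, we have $\int_0^u(\min\{a-s,c-u\})_+\,ds\le A(a,c)$, with equality at $u=c/2$.
\end{lemma}
\begin{proof}
The integral vanishes for $u\ge c$. Otherwise it is the area of the part of $[0,u]\times[0,c-u]$ on which the coordinates sum to at most $a$. By inclusion and exclusion, this area is
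\[
\tfrac12\left[a^2-(a-u)_+^2-(a-c+u)_+^2+(a-c)_+^2\right].
\]
This expression is concave in $u$ and symmetric about $c/2$.
\end{proof}

An \emph{$(m,P,E)$-vector} has $m$ fixed disjoint blocks of $P$ coordinates. It has one entry equal to $E/\sqrt m$ in each block and zeros elsewhere. There are $P^m$ such vectors.

\begin{lemma}\label{lem:ball}
A ball of radius $\eta E$ contains at most $2^mP^{2\eta^2m}$ of the $(m,P,E)$-vectors.
\end{lemma}
\begin{proof}
Vectors that differ in $r$ blocks are at squared distance $2rE^2/m$. Two vectors in the ball therefore differ in at most $2\eta^2m$ blocks. Fix one of them, and specify any other by the set of differing blocks and its positions in those blocks.
\end{proof}

\subsection{Upper bound derivation}\label{app:upper}

We prove that one window of measurements halves the error, and then chain the windows together.

If $d<0$, increase $\eb$ until $d=0$. If $d>\sqrt{2\Lambda}$, increase $\nb$ until $d=\sqrt{2\Lambda}$. This leaves $\Es$ unchanged and enlarges the set of consistent trajectories. We may thus assume $2\rL\le c_\ast\le2\sqrt{2\Lambda}$ and $c_\ast\le2a_\ast$. Let $\tau=\lceil c_\ast/(2\lambda)\rceil$. Then $\tau\le T\le R$, and
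\begin{equation}
\nb e^{\lambda\tau}\le K\Es e^{-c_\ast/2}. \label{eq:blur}
\end{equation}

\begin{lemma}\label{lem:window}
There is $\Gamma=e^{O(\omega)}$, with $\Gamma\ge1$, such that the following holds for each $\rho\ge\Es$ and $0\le n_0\le n-\tau$. Except with probability at most $\Gamma\Es/\rho$, every admissible trajectory $z$ with
\[
\|z_{n_0}-x_{n_0}\|\le2\rho\quad\text{and}\quad\|G_j(z_j-x_j)\|\le2\eb\quad(n_0<j\le n_0+\tau)
\]
satisfies $\|z_{n_0+\tau}-x_{n_0+\tau}\|\le\rho$.
\end{lemma}

\begin{proof}
Relabel time so that $n_0=0$, and put $\zeta=\rho/\Es\ge1$. Let $\mathcal Z$ be the set of admissible $z$ with $\|z_0-x_0\|\le2\rho$ and $\|z_\tau-x_\tau\|>\rho$. Choose a maximal subset $\mathcal Z'$ whose states at time $0$ are pairwise more than $\nb$ apart. Both sets are nonrandom. Comparing volumes on each support gives
\begin{equation}
|\mathcal Z'|\le\binom NS\left(1+\frac{4\rho}{\nb}\right)^S\le e^{Sh}\left(5e\zeta e^{c_\ast}\right)^S. \label{eq:net}
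\end{equation}

The distances $\delta_j$ between two admissible trajectories obey $\delta_j\le e^\lambda\delta_{j-1}+2\nb$. Hence $\delta_j\le e^{\lambda(j-i)}(\delta_i+2\tau\nb)$ for $0\le i\le j\le\tau$. It follows that each $z\in\mathcal Z$ has some $z'\in\mathcal Z'$ with
\begin{equation}
\|z_j-z_j'\|\le3\tau\nb e^{\lambda j}\qquad(0\le j\le\tau). \label{eq:close}
\end{equation}
It also follows that each $z'\in\mathcal Z'$ satisfies
\begin{equation}
\|z_j'-x_j\|\ge\rho e^{-\lambda(\tau-j)}-2\tau\nb\ge\tfrac12\rho e^{-\lambda(\tau-j)}. \label{eq:far}
\end{equation}
The last step uses~\eqref{eq:blur} and $4KRe^{-\rL}\le1$.

Let $B_j$ be the largest value of $\|G_jv\|$ over $2S$-sparse unit vectors $v$. A fixed $M\times2S$ submatrix has norm above $1+\sqrt{2S/M}+s$ with probability at most $e^{-Ms^2/2}$ \cite[Theorem~II.13]{DS}. A union bound over at most $e^{2S(h+1)}$ supports gives $\Ex B_j^2=O(R)$. Therefore $\max_{1\le j\le\tau}B_j\le\sqrt\zeta$ except with probability $O(R^2/\zeta)$.

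Suppose that this bound holds and that some $z\in\mathcal Z$ satisfies the measurement constraints. By~\eqref{eq:close}, its representative has
\[
\|G_j(z_j'-x_j)\|\le5\tau\sqrt\zeta\,\max\{\eb,\nb e^{\lambda j}\}.
\]
Writing $t=\tau-j$ and using~\eqref{eq:blur} and~\eqref{eq:far}, we obtain
\begin{equation}
\frac{\|G_j(z_j'-x_j)\|}{\|z_j'-x_j\|}\le\frac{10K\tau}{\sqrt\zeta}\,e^{-\min\{a_\ast-\lambda t,\,c_\ast/2\}}\qquad(0\le t<\tau). \label{eq:small}
\end{equation}
The minima in~\eqref{eq:small} are nonnegative and nonincreasing in $t$. By the equality case of Lemma~\ref{lem:area}, their sum is at least $\Lambda/\lambda=Sh/M$.

For fixed $v\ne0$, the chi-square Chernoff bound gives $\Pr(\|G_jv\|\le r\|v\|)\le(2r)^M$ for all $r>0$. The matrices are independent, so a fixed $z'$ satisfies~\eqref{eq:small} with probability at most $(20K\tau/\sqrt\zeta)^{M\tau}e^{-Sh}$. By~\eqref{eq:net}, the probability that some $z'$ does so is at most
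\[
\left(5e\zeta e^{c_\ast}\right)^S\left(\frac{20K\tau}{\sqrt\zeta}\right)^{M\tau}\le\left(\frac{e^{O(\omega)}}{\zeta}\right)^{M\tau/4}.
\]
Here we used $Sc_\ast/(M\tau)\le2\Lambda/h$ and $S/(M\tau)\le\rL/h\le1/4$. Since $M\tau/4\ge1$ and a probability is at most one, this probability is at most $e^{O(\omega)}/\zeta$. Adding the failure probability $O(R^2/\zeta)$ proves the lemma.
\end{proof}

To prove Theorem~\ref{thm:upper}, let $k=\lfloor n/\tau\rfloor$ and
\[
\rho_i=2^i\max\{2^{1-k}b,\ 2\Gamma\Es/p\}.
\]
For $0\le i<k$, apply Lemma~\ref{lem:window} with $\rho=\rho_i$ to the window ending at time $n-i\tau$. The failure probabilities sum to at most $p$. Whatever the noise, every consistent $z$ satisfies $\|G_j(z_j-x_j)\|\le2\eb$. Its distance from $x$ at time $n-k\tau$ is at most $2b\le\rho_k$. Passing through the $k$ windows gives $\|z_n-x_n\|\le\rho_0$. Since $k\ge\lfloor n/T\rfloor$, the theorem follows. \hfill$\square$

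\subsection{Lower bound for exact dynamics}\label{app:exact}

We prove Theorem~\ref{thm:exact} by comparing the number of signals with the volume available to their measurements. Set
\[
a=\sqrt{2\Lambda}-K_0,\qquad E=\frac{\eb e^a}{4RB},\qquad P=\lfloor N/S\rfloor.
\]
The constant $K_0$ is chosen below, and $c_0$ is then taken small enough that $K_0\le\rL/2$. Let $U$ be a uniform $(S,P,E)$-vector and put $x_{n-t}=e^{-\lambda t}U$. This trajectory is admissible and has zero innovations. Draw the noise vectors independently and uniformly from the ball of radius $\eb$.

By Markov's inequality, $\|G_{n-t}x_{n-t}\|\le4(t+1)BEe^{-\lambda t}$ for all $0\le t<n$, except with probability at most $\pi^2/96<1/8$. Put $\lambda'=\lambda(1-1/\Lambda)=\lambda-1/R$. Since $t+1\le Re^{t/R}$, the measurements then lie in the set
\[
\mathcal Y=\left\{y:\ \|y_{n-t}\|\le\eb\,(1+e^{a-\lambda't})\text{ for }0\le t<n\right\}.
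\]
Let $v$ be the volume of the noise ball and let $V=\operatorname{vol}(\mathcal Y)/v^n$. We have $\int_{-\infty}^a\log(1+e^s)\,ds\le a^2/2+2$ and $a^2/2\le\Lambda-K_0\rL$. Therefore
\[
\log V\le M\left(a+1+\frac{a^2/2+2}{\lambda'}\right)\le Sh\left(1-\frac{K_0-O(1)}{\rL}\right).
\]

Condition on the seeds of the design and the filter. The estimate is then a function of $y$ alone. Given $U$, the density of $y$ is a product of uniform conditional densities, so it is at most $v^{-n}$. By Lemma~\ref{lem:ball}, a ball of radius $E/\Lambda$ contains a fraction at most
\[
\pi_0=2^SP^{-S(1-2/\Lambda^2)}\le\exp\left(-Sh\big(1-O(1/\rL)\big)\right)
\]
of the values of $U$. Integrating over $\mathcal Y$ gives
\[
\Pr\left(\|\widehat x_n-U\|\le E/\Lambda,\ y\in\mathcal Y\right)\le\pi_0V\le e^{-Sh/\rL}\le1/8
\]
when $K_0$ is large enough. The error thus exceeds $E/\Lambda$ with probability at least $3/4$. By averaging, the same holds for some fixed $U$ and noise sequence. Finally, $\Lambda=O(R)$, so $E/\Lambda\ge B^{-1}R^{-C}\eb e^{\sqrt{2\Lambda}}$. \hfill$\square$

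\subsection{Lower bound with innovations}\label{app:innov}

We start with a lemma showing that a mask has almost the entropy of Gaussian noise, even when the matrix is known. We write $H$ for differential entropy and $I$ for mutual information.

\begin{lemma}\label{lem:mask}
Let $P\ge3$ and $k\ge0$ be integers, and let $\sigma>0$. Put $q=\log P$, $\mu=q/M$, $s_i=\sigma e^{\mu(k-i)}$ and $\theta_i=(s_{i-1}^2-s_i^2)^{1/2}$. Let $g=(g_{i,l})_{i\le k,\,l\le P}$ consist of $\mathcal N(0,\mathrm{Id}_M/M)$ vectors, let each $\xi_i$ be uniform on $\{1,\dots,P\}$, and let $\epsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}_M/M)$, all independent. Then $W=\sum_{i=1}^k\theta_ig_{i,\xi_i}+\epsilon$ satisfies
\[
H(W\mid g)\ge\frac M2\log\frac{2\pi es_0^2}{M}-2k\sqrt q.
\]
\end{lemma}

\begin{proof}
Let $W_i=\sum_{j\ge i}\theta_jg_{j,\xi_j}+\epsilon$ and $g_i=(g_{i,l})_{l\le P}$. The chain rule gives
\[
H(W\mid g)-H(\epsilon)=\sum_iI(\xi_i;W_i\mid g)\ge\sum_iI(\xi_i;W_i\mid g_i).
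\]
The inequality holds because $\xi_i$ is independent of $g$.

Now $W_i=\theta_ig_{i,\xi_i}+W_{i+1}$, where $W_{i+1}\sim\mathcal N(0,s_i^2\mathrm{Id}_M/M)$ is independent of $(\xi_i,g_i)$. Let $\varphi$ and $\psi$ be the Gaussian densities of $W_{i+1}$ and $W_i$, and set
\[
\iota=\log\frac{\varphi(W_{i+1})}{\psi(W_i)}=q+\frac M2\left(\frac{\|W_i\|^2}{s_{i-1}^2}-\frac{\|W_{i+1}\|^2}{s_i^2}\right).
\]
Corresponding coordinates of $W_i$ and $W_{i+1}$ have correlation $e^{-\mu}$. Hence $\iota$ has mean $q$ and variance $M(1-e^{-2\mu})\le2q$.

For $l\ne\xi_i$, averaging $\varphi(W_i-\theta_ig_{i,l})$ over $g_{i,l}$ gives $\psi(W_i)$. Jensen's inequality applied to these unused columns yields
\begin{align*}
I(\xi_i;W_i\mid g_i)&=\Ex\log\frac{\varphi(W_{i+1})}{P^{-1}\sum_l\varphi(W_i-\theta_ig_{i,l})}\ge q-\Ex\log(1+e^{q-\iota})\\
&\ge q-\log2-\sqrt{q/2}\ \ge\ q-2\sqrt q.
\end{align*}
Summing over $i$ and using $H(\epsilon)+kq=\frac M2\log(2\pi es_0^2/M)$ proves the lemma.
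\end{proof}

We now prove Theorem~\ref{thm:innov}.

\emph{Parameters.} Let $m=\lceil K_1S\omega/\rL\rceil$ and $\Delta=K_2\omega$. We choose $K_1\ge1$ large, then $K_2$ large, and then $c_0$ small. The implied constants below do not depend on $K_1$ or $K_2$. Since $M\ge h$, we have $S\ge R\ge\rL$, so $m\le2K_1S\omega/\rL\le S$. Set
\[
a=a_\ast-\Delta,\qquad c=c_\ast-\Delta,\qquad E=e^{-\Delta}\Es/R,\qquad\sigma=Ee^{-a}=\eb/R,
\]
and note that $Ee^{-c}=\nb/R$. The hypothesis on $d$ places $a_\ast$ and $c_\ast$ in $[\sqrt{2\Lambda},(K+3)\rL]$. Hence $a$ and $c$ lie in $[\rL,(K+3)\rL]$. Monotonicity and homogeneity of $A$ give
\begin{equation}
A(a,c)\le\Lambda\left(1-\frac{\Delta}{(K+3)\rL}\right). \label{eq:slack}
\end{equation}
Also set
\[
D=1+\left\lceil\frac{\max\{a,c\}}{\lambda}\right\rceil,\qquad P=\left\lfloor\frac N{SR}\right\rfloor,\qquad q=\log P,\qquad\mu=\frac qM.
\]
Then $D=O(\rL/\lambda)=O(R/\rL)$, so $D\le n$ and $D+1\le R$. Moreover $h-\log R-1\le q\le h$, so $\mu\le1$ and
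\begin{equation}
\frac1{\lambda\mu}=\frac S\Lambda\cdot\frac hq=\frac S\Lambda\left(1+O(\omega/\rL)\right). \label{eq:unit}
\end{equation}

\emph{Dynamics and trajectory.} Arrange the coordinates in $\lfloor N/D\rfloor$ disjoint chains of length $D$. The matrix $F$ moves each entry one place along its chain and multiplies it by $\fs$. It deletes the entries at the ends of the chains and on leftover coordinates. Thus $\|F\|=\fs$ and $F^D=0$.

We refer to time $n-t$ as \emph{lag} $t$. A \emph{pulse} has an exit lag $t$, an entry lag $u$ with $t\le u<D$, and a final amplitude $\theta$. It has $P$ chains reserved for its own use and picks one uniformly, independently of everything else. At lag $u$, the innovation places the value $\theta e^{-\lambda(u-t)}$ in that chain, $u-t$ places before the end. The pulse reaches the end with amplitude $\theta$ at lag $t$ and then disappears.

The trajectory starts at zero and is the sum of the following pulses.
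\begin{itemize}
\item The \emph{target} has $m$ pulses with exit lag $0$, entry lag $\lceil c/\lambda\rceil$ and final amplitude $E/\sqrt m$. Its value $U$ at time $n$ is a uniform $(m,P,E)$-vector.
\item For $0\le t<D$, \emph{mask $t$} has $k_t=\lfloor(a-\lambda t)_+/\mu\rfloor$ pulses with exit lag $t$. Put $s_{t,i}=\sigma e^{\mu(k_t-i)}$. For $1\le i\le k_t$, pulse $i$ has final amplitude $(s_{t,i-1}^2-s_{t,i}^2)^{1/2}$ and entry lag
\[
\max\left\{t,\ \left\lceil\frac{c-\mu(i-1)}{\lambda}\right\rceil\right\}.
\]
\end{itemize}
By~\eqref{eq:unit}, $\sum_tk_t\le Da/\mu=O(S)$. The reserved chains use $O(SPD)=O(N/\rL)$ coordinates, so there are enough chains. The definitions also give
\begin{equation}
s_{t,0}\ge Ee^{-\lambda t-1},\qquad\text{and}\qquad s_{t,i}\le Ee^{-\lambda t-\mu i}\ \text{ if }k_t\ge1. \label{eq:levels}
\end{equation}

\emph{Admissibility.} Consider the pulses of mask $t$ that enter at lag $u$, and let $i$ be their smallest index. Their squared amplitudes telescope, and $\lambda u\ge c-\mu(i-1)$. Their combined norm on entry is therefore at most
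\[
s_{t,i-1}e^{-\lambda(u-t)}\le Ee^{-\lambda u-\mu(i-1)}\le Ee^{-c}=\nb/R.
\]
The target obeys the same bound on entry. There are $D+1\le R$ groups of pulses, so every innovation has norm at most $\nb$.

At lag $u$, each group has norm at most $Ee^{-\lambda u}$. The supports are disjoint, so
\begin{equation}
\|x_{n-u}\|^2\le RE^2e^{-2\lambda u}\le b^2. \label{eq:norm}
\end{equation}

It remains to count the nonzero entries at lag $u<D$. Only masks $t\le u$ are present, and mask $u$ contributes at most $a/\mu$ entries. For $t<u$, pulse $i$ of mask $t$ is present only if $\mu(i-1)<c-\lambda(u-1)$. That mask therefore contributes at most
\[
1+\mu^{-1}\big(\min\{a-\lambda t,\ c-\lambda(u-1)\}\big)_+
\]
entries. Bound the term $t=0$ by $1+a/\mu$, and compare the terms $1\le t\le u-1$ with an integral over $[0,\lambda(u-1)]$. By Lemma~\ref{lem:area}, \eqref{eq:slack} and~\eqref{eq:unit},
\[
\|x_{n-u}\|_0\le m+D+\frac{2a}\mu+\frac{A(a,c)}{\lambda\mu}\le S\left[1+\left(2K_1+O(1)-\frac{K_2}{K+3}\right)\frac\omega\rL\right].
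\]
This is at most $S$ when $K_2$ is large enough. Every realization of the trajectory is thus admissible.

\emph{Information about the target.} At lags $0,\dots,D-1$, draw independent $\mathcal N(0,\sigma^2\mathrm{Id}_M/M)$ noise. At earlier times the state is zero, and we set the noise to zero too. By Markov's inequality, the noise is admissible except with probability at most $D/R^2\le1/8$.

Write $Y_t=y_{n-t}$ and $Y=(Y_0,\dots,Y_{D-1})$, and let $G$ denote all the matrices. By~\eqref{eq:levels} and~\eqref{eq:norm}, $\Ex\|Y_t\|^2\le9Rs_{t,0}^2$. The Gaussian maximum-entropy bound gives
\[
H(Y\mid G)\le\sum_{t<D}\frac M2\log\frac{2\pi e\cdot9Rs_{t,0}^2}{M}.
\]

For the conditional entropy, we apply the chain rule backward in time. The vectors $Y_0,\dots,Y_{t-1}$ are determined by $U$, $G$, masks $0,\dots,t-1$, and the noise at lags $0,\dots,t-1$. Given all of these, $Y_t$ is a known vector plus the noisy measurement of mask $t$. That measurement has the form in Lemma~\ref{lem:mask}, with $g$ the columns of $G_{n-t}$ at the ends of the chains reserved for mask $t$. Since conditioning reduces entropy,
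\[
H(Y\mid U,G)=\sum_{t<D}H(Y_t\mid Y_0,\dots,Y_{t-1},U,G)\ge\sum_{t<D}\left[\frac M2\log\frac{2\pi es_{t,0}^2}{M}-2k_t\sqrt q\right].
\]
We subtract the two bounds and use $MD=O(Sh/\rL)$ and $\sqrt{\Lambda/h}\le\omega$. This gives
\begin{equation}
I(U;Y\mid G)\le\frac{MD}2\log(9R)+O(S\sqrt h)=O\!\left(\frac{Sh\omega}{\rL}\right). \label{eq:info}
\end{equation}

\emph{The error bound.} Let $\widehat U$ be the restriction of $\widehat x_n$ to the chains reserved for the target. Then $\|\widehat x_n-x_n\|\ge\|\widehat U-U\|$. Since $U$ is independent of $G$, we also have $I(U;\widehat U)\le I(U;Y\mid G)$. If $U$ and $\widehat U$ were independent, Lemma~\ref{lem:ball} would bound the probability of $\|\widehat U-U\|\le E/2$ by $(4/P)^{m/2}$. Data processing for relative entropy, applied to this event, gives the Fano inequality
\[
\Pr\left(\|\widehat U-U\|\le E/2\right)\le\frac{I(U;Y\mid G)+\log2}{(m/2)\log(P/4)}=O(1/K_1).
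\]
The last step uses~\eqref{eq:info} and $\log(P/4)\ge h/2$. Choose $K_1$ so that this probability is at most $1/8$.

With probability at least $3/4$, the noise is then admissible and the error exceeds $E/2\ge e^{-C\omega}\Es$. The trajectory and noise are independent of the matrices and of the filter's seed. By averaging, some fixed admissible realization of them produces this error with probability at least $3/4$. \hfill$\square$

\end{document}
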